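\documentclass{article}

\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\tD}{\tilde{D}}
\newcommand{\te}{\tilde{\epsilon}}

\newtheorem{theorem}{Theorem}

\title{Implicit bias of linear variational autoencoders: a least-squares proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a linear variational autoencoder (VAE) is fit to data lying in a subspace, the loss can be driven to $-\infty$ by decoders whose range is too large. Koehler, Mehta, Zhou and Risteski (2022) proved that gradient flow nevertheless shrinks the part of the decoder outside the subspace at an exponential rate. Their proof rotates the problem into special coordinates and differentiates a closed form of the loss entry by entry. In this paper, we derive their theorem from a one-line identity for least-squares regression, with no change of coordinates and no auxiliary lemmas. The argument applies unchanged to nonlinear encoders and non-Gaussian data. Their theorem concerns a loss in which the encoder variance has been optimized out, and they expected it to hold for the original loss too. The same identity shows that it does, after a delay of less than one unit of time.
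\end{abstract}

\section{Introduction}

Variational autoencoders \citep{kingma2014} are routinely trained on data of much lower dimension than the space containing it. \citet{dai2019} argued that in this situation the generator learns the support of the data, even if it misses the density. \citet{koehler2022} examined this prediction for linear encoders and decoders. They found that driving the loss to $-\infty$ does not force the correct support. Their main result, Theorem~5 of their paper, is that the training dynamics have an \emph{implicit bias} in its favor: under gradient flow, the component of the decoder orthogonal to the data decays exponentially.

In this paper, we return to that theorem. Our starting point is that the decoder is performing \emph{least-squares regression} of the data on a noisy latent code. Using this, we obtain the following.
\begin{itemize}[leftmargin=*]
\item For the {\bf simplified loss} studied by \citet{koehler2022}, we prove the full theorem in a few lines. The only result we quote is the Eckart--Young inequality, which serves to restate the final bound in terms of singular values.
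\item For the {\bf original loss}, where the encoder variance is trained along with the other parameters, we prove the same bound up to a short delay. This case was left open in their work.
\end{itemize}

\paragraph{Organization:} Section~\ref{s:setup} fixes notation and Section~\ref{s:results} describes the results informally. The proof of the main theorem is in Section~\ref{s:bias}, and the original loss is treated in Section~\ref{s:original}. Neither proof uses the appendices.

\section{Setup}\label{s:setup}

For a matrix $M$, we write $M_j$ for its $j$-th column and $\sigma_k(M)$ for its $k$-th largest singular value, with $\sigma_k(M)=0$ when $k$ exceeds the rank. The inequality of \citet{eckart1936} states that $\sum_{k>n}\sigma_k^2(M)\le\|M-N\|_F^2$ for every matrix $N$ of the same shape and of rank at most $n$.

\paragraph{Data distribution:} A data point is $x\sim N(0,AA^T)$, where $A\in\R^{d\times r^*}$ is arbitrary. Let $W\subseteq\R^d$ be the column span of $A$, and let $P$ be the orthogonal projection onto $W^\perp$. Thus $Px=0$ almost surely.

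\paragraph{Parameterization of the trained model:} The parameters are a decoder $\tA\in\R^{d\times r}$, an encoder $\tB\in\R^{r\times d}$, a positive diagonal matrix $\tD\in\R^{r\times r}$ and a scalar $\te>0$. The point $x$ is encoded as
\[ z=\tB x+\tD^{1/2}\xi,\qquad \xi\sim N(0,I_r)\text{ independent of }x, \]
and $z$ is decoded as a sample from $N(\tA z,\te^2I_d)$. The VAE loss, which is the negative evidence lower bound up to a constant, is
\begin{equation}\label{eq:loss}
L(\tA,\tB,\tD,\te):=\frac{1}{2\te^2}\E\|x-\tA z\|^2+\frac12\E\|\tB x\|^2+d\log\te+\frac12\sum_j\big(\tD_{jj}-\log\tD_{jj}\big).
\end{equation}
The simplified loss is $L_1(\tA,\tB,\te):=\min_{\tD}L(\tA,\tB,\tD,\te)$. These are the definitions used by \citet{koehler2022}.

\section{Our Results}\label{s:results}

\paragraph{Simplified loss: the decoder is a least-squares fit.} The theorem we reprove is the following.

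\begin{theorem}[Implicit bias, informal version of Theorem~\ref{thm:main}]
As long as gradient flow on $L_1$ exists and keeps every $\|\tA_j\|^2+\te^2$ at most $K$, the quantity $\|P\tA\|_F^2$ decays at least as fast as $e^{-2t/K}$. It bounds the sum of squares of all but the largest $\dim W$ singular values of $\tA$.
\end{theorem}

The decoder appears in \eqref{eq:loss} only through the regression error $\E\|x-\tA z\|^2$. The target $x$ has no component in $W^\perp$, so whatever the decoder outputs there is pure error. This gives the exact identity
\[ \frac{d}{dt}\|P\tA\|_F^2=-\frac{2}{\te^2}\,\E\|P\tA z\|^2. \]
Each coordinate of $z$ carries independent noise of variance at least $\te^2/K$, and exponential decay follows.

\paragraph{Original loss: the same rate after a delay.} The identity holds whatever the value of $\tD$. When $\tD$ is trained, the noise may be too small at a given moment, but we show that it is large enough on average over time.

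\begin{theorem}[Original loss, informal version of Theorem~\ref{thm:original}]
The same statement holds for gradient flow on $L$, with $e^{-2(t-1)/K}$ in place of $e^{-2t/K}$.
\end{theorem}

\subsection{Related work}

\paragraph{Implicit regularization in VAEs.} The only earlier proof of the theorem that we know is the original one \citep{koehler2022}. It derives closed forms for $L$ and $L_1$ (their Lemmas 8 and 3) and shows that the dynamics commute with rotations (Lemma 4). It then uses a singular value decomposition to give $A$ zero rows, computes the gradient on those rows entry by entry (Lemma 5), integrates row by row (Lemma 6), and rotates back. We keep from it the formula for the optimal $\tD$ and the plan of proving a differential inequality for $\|P\tA\|_F^2$. Leaving the loss as an expectation lets us replace the closed forms, the rotation argument and the entrywise calculation by the identity above, which expresses the same cancellation without coordinates. Their stated rate is $e^{-t/K}$. The extra factor of $2$ in our exponent is also available from their argument, which discards it in Lemma 6.

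\paragraph{Least squares and noise.} The ideas we use are classical. The decoder follows an averaged, continuous-time form of the rule of \citet{widrow1960}. Differentiating the squared parameter error along such a rule is standard in adaptive identification, where it gives exponential convergence if the regressors excite every direction \citep{anderson1977}. Here the encoder noise supplies the excitation. That input noise acts as a ridge penalty is shown by \citet{bishop1995}, and \citet{pretorius2018} study the resulting dynamics in linear denoising autoencoders.

\paragraph{Landscape and dynamics of VAEs.} \citet{lucas2019} and \citet{wang2022} analyze the landscape of linear VAEs. \citet{zheng2022} show that global optima of nonlinear VAEs recover the manifold dimension as the decoder variance tends to zero. \citet{ichikawa2024} describe the training of a linear VAE in the limit of large input dimension.

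\section{Implicit bias of gradient flow for the simplified loss}\label{s:bias}

In this section, we prove Theorem~5 of \citet{koehler2022}.\footnote{The printed statement has a transposition slip: it refers to the row span of $A$ and to $P_{W^\perp}\tA^T$. Its proof and its intended use concern the column span and $P_{W^\perp}\tA$, as here. Appendix~\ref{a:transpose} shows that the correction is necessary.}

\begin{theorem}[Implicit bias of gradient flow]\label{thm:main}
Let $\tilde\Theta=(\tA,\tB,\te)$ solve $d\tilde\Theta/dt=-\nabla L_1(\tilde\Theta)$ on $[0,T]$, from any initialization. Suppose that $\|\tA_j(t)\|^2+\te(t)^2\le K$ for all $j$ and all $t\in[0,T]$. Then for all $t\in[0,T]$,
\[ \sum_{k=\dim W+1}^d\sigma_k^2(\tA(t))\;\le\;\|P\tA(t)\|_F^2\;\le\;e^{-2t/K}\,\|P\tA(0)\|_F^2. \]
\end{theorem}

\begin{proof}
The noise $\xi$ is standard Gaussian and independent of $x$, so for any matrix $M$ and any square-integrable function $y$ of $x$,
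\begin{equation}\label{eq:noise}
\E\|y+M\tD^{1/2}\xi\|^2=\E\|y\|^2+\sum_j\tD_{jj}\|M_j\|^2.
\end{equation}
Hence $\tD_{jj}$ enters $2L$ only through $(1+\|\tA_j\|^2/\te^2)\tD_{jj}-\log\tD_{jj}$, which is minimized at
\begin{equation}\label{eq:optD}
\tD_{jj}=\frac{\te^2}{\|\tA_j\|^2+\te^2}.
\end{equation}
Give $\tD$ this value at every time, so that $\tD_{jj}\ge\te^2/K$. It is smooth in $\tilde\Theta$ and makes each $\partial L/\partial\tD_{jj}$ vanish, so the chain rule gives $d\tA/dt=-\nabla_{\tA}L=\te^{-2}\,\E[(x-\tA z)z^T]$. Using $Px=0$ and then \eqref{eq:noise} with $M=P\tA$, we get
\begin{equation}\label{eq:key}
\frac{d}{dt}\|P\tA\|_F^2
=\frac{2}{\te^2}\,\E\langle P\tA z,\,x-\tA z\rangle
=-\frac{2}{\te^2}\,\E\|P\tA z\|^2
\le-\frac{2\min_j\tD_{jj}}{\te^2}\,\|P\tA\|_F^2 .
\end{equation}
The right side is at most $-(2/K)\|P\tA\|_F^2$, so $e^{2t/K}\|P\tA(t)\|_F^2$ is nonincreasing. This is the second inequality. The first is the Eckart--Young inequality, since $\tA-P\tA$ has rank at most $\dim W$.
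\end{proof}

\paragraph{Other encoders and data.} The proof does not use the equations of motion for $\tB$ and $\te$, and it uses the data only through $Px=0$. The bound therefore holds for any square-integrable distribution on $W$ and any square-integrable encoder mean $g(x)$ in place of $\tB x$. The encoder mean and $\te$ may be trained by any rule, provided $d\tA/dt=-\nabla_{\tA}L_1$ and the bound by $K$ holds.

\section{Implicit bias of gradient flow for the original loss}\label{s:original}

In this section, $\tD$ follows its own gradient. The only additional step is to track its smallest diagonal entry.

\begin{theorem}[Implicit bias for the original loss]\label{thm:original}
Let $\tilde\Theta=(\tA,\tB,\tD,\te)$ solve $d\tilde\Theta/dt=-\nabla L(\tilde\Theta)$ on $[0,T]$, from any initialization. Suppose that $\|\tA_j(t)\|^2+\te(t)^2\le K$ for all $j$ and all $t\in[0,T]$. Put $\tau:=\max\{0,\,1-\min_j\tD_{jj}(0)^2\}<1$. Then for all $t\in[0,T]$,
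\[ \sum_{k=\dim W+1}^d\sigma_k^2(\tA(t))\;\le\;\|P\tA(t)\|_F^2\;\le\;e^{-2(t-\tau)/K}\,\|P\tA(0)\|_F^2. \]
\end{theorem}

\begin{proof}
The first inequality is again Eckart--Young. Let $m(t):=\min_j\tD_{jj}(t)$. The derivation of \eqref{eq:key} needed only $d\tA/dt=-\nabla_{\tA}L$, so it applies here, and it suffices to show that $\int_0^t m/\te^2\ge(t-\tau)/K$. The flow equation for $\tD_{jj}$, multiplied by $2\tD_{jj}$, reads
\[ \frac{d}{dt}\tD_{jj}^2=1-\frac{\|\tA_j\|^2+\te^2}{\te^2}\,\tD_{jj}. \]
As a minimum of finitely many $C^1$ functions, $m^2$ is Lipschitz on $[0,T]$, and at almost every time its derivative equals that of a $\tD_{jj}^2$ attaining the minimum. Hence, almost everywhere,
\[ 1-\frac{Km}{\te^2}\;\le\;\frac{d}{dt}m^2\;\le\;1-m. \]
By the upper bound, $m$ decreases while it exceeds $1$, so $m(t)^2\le\max\{1,m(0)^2\}=m(0)^2+\tau$. Integrating the lower bound now gives $K\int_0^t m/\te^2\ge t-m(t)^2+m(0)^2\ge t-\tau$.
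\end{proof}

In particular, there is no delay if $\tD(0)=I$. From any initialization, the factor $e^{-t/K}$ stated by \citet{koehler2022} is valid for $L$ once $t\ge2$.

\paragraph{Sharpness.} Suppose $W\ne\R^d$. Take $r=1$, $\tB(0)=0$ and $\te(0)=1$, and let $\tA(0)$ be a unit vector in $W^\perp$. Every $K>2$ is admissible for small enough $T$. At $t=0$, \eqref{eq:key} is an equality and $\|P\tA\|_F^2$ has derivative $-2\tD_{11}(0)$. For $L_1$ this equals $-1$, so the constant $2$ in Theorem~\ref{thm:main} cannot be increased. For $L$ it can be arbitrarily close to $0$, so some delay is needed in Theorem~\ref{thm:original}.

\appendix

\section{Rows and Columns in the Original Statement}\label{a:transpose}

Read literally, Theorems 2 and 5 of \citet{koehler2022} bound the trailing singular values of $\tA(t)$ by a multiple of $\|P_{W^\perp}\tA(0)^T\|_F^2$, with $W$ the row span of $A$. To see that this cannot be what is meant, take $d=r=r^*=2$ and
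\[ A=e_1e_1^T,\qquad \tA(0)=\tB(0)=e_2e_1^T,\qquad \te(0)=1. \]
Then $P_{W^\perp}\tA(0)^T=0$, so the literal bound would keep $\tA(t)$ singular. But at $t=0$ we have $\tA\tB=0$, and \eqref{eq:optD} gives $\tD=\mathrm{diag}(1/2,1)$, so
\[ \frac{d\tA}{dt}=\E[(x-\tA z)z^T]=AA^T\tB^T-\tA\tD=e_1e_2^T-\tfrac12e_2e_1^T. \]
Thus $\det\tA(t)=-t+O(t^2)$, which is nonzero for small $t>0$.

What their proof controls, for a singular value decomposition $A=USV^T$, is the rows of $U^T\tA$ of index greater than $\operatorname{rank}A$. The squared norms of these rows sum to the quantity $\|P\tA\|_F^2$ in Theorem~\ref{thm:main}.

\section{Linear VAE Landscape}\label{a:landscape}

\citet{koehler2022} pair their main theorem with a description of the asymptotic global minima (their Theorem~3). For completeness, we give a condensed version of their argument.

\begin{theorem}[Asymptotic global minima]
Suppose that $A=\tA\tB A$ and that $\tA$ has fewer than $d$ nonzero columns. Then as $\te\to0$, the choice \eqref{eq:optD} gives $L\to-\infty$, and $\tD_{jj}\to0$ whenever $\tA_j\ne0$.

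Conversely, along any sequence of parameters with $L\to-\infty$, the quantities $\te$, $\|A-\tA\tB A\|_F$ and $\max_j\tD_{jj}\|\tA_j\|^2$ tend to $0$. Moreover, for each $\delta>0$, eventually fewer than $d$ columns satisfy $\|\tA_j\|^2\ge\delta$.
\end{theorem}

\begin{proof}
By \eqref{eq:noise}, $R:=\E\|x-\tA z\|^2=\|A-\tA\tB A\|_F^2+\sum_j\tD_{jj}\|\tA_j\|^2$. Substituting \eqref{eq:optD} into \eqref{eq:loss} gives
\[ L_1=\frac{\|A-\tA\tB A\|_F^2}{2\te^2}+\frac{\|\tB A\|_F^2+r}{2}+d\log\te+\frac12\sum_j\log\Big(1+\frac{\|\tA_j\|^2}{\te^2}\Big). \]
If $A=\tA\tB A$ and exactly $k<d$ columns are nonzero, this is $(d-k)\log\te+O(1)$ as $\te\to0$. Together with \eqref{eq:optD}, this proves the first part. If $d$ columns have squared norm at least $\delta$, the same formula gives $L\ge L_1\ge\frac d2\log\delta$, which proves the last claim. Finally, $u\ge\log(1+u)$ with $u=R/(d\te^2)$ gives
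\[ L\;\ge\;\frac{R}{2\te^2}+d\log\te\;\ge\;\frac d2\log\Big(\te^2+\frac Rd\Big), \]
so $L\to-\infty$ forces $\te\to0$ and $R\to0$.
\end{proof}

\end{document}
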